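# How predictable can the dose be? Sharp limits for generalized propensity score augmented outcome regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome regression for a continuous treatment can be augmented with one inverse generalized propensity score covariate per dose stratum. We determine how large the R² of a correctly specified normal dose model can be before the resulting estimator fails. With the identity link, bias correction fails above R² = 1/2. Above R² = (√5 − 1)/2 the estimator diverges even when both models are correct. We derive its limit law, a normal variable scaled by a ratio of stable variables. At the second threshold itself, consistency is decided by the window used to compute the propensity score. Both thresholds are obtained for general links as functions of a single growth index. The logit link is safe at every R² below one, whereas under the log link bias correction can fail at every positive R².

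## 1 Introduction

Suppose that we observe $n$ independent copies of a response $Y$, a continuous dose $D$ and covariates $X$ that suffice to remove confounding. The dose-response function can be estimated from an outcome regression (OR), or from the generalized propensity score (GPS), the conditional density of $D$ given $X$ (Hirano and Imbens, 2004). A doubly robust estimator is meant to be consistent when either model is right.

For binary treatments, one construction adds the inverse propensity score to the OR as a covariate (Scharfstein et al., 1999; Bang and Robins, 2005). Graham, McCoy and Stephens (2015), henceforth GMS, carry this over to continuous treatments, with one such covariate for each stratum of the dose. They state two properties for a general link function. *Redundant conditioning* says that augmenting a correct OR preserves consistency. *Bias correction* says that a correct GPS repairs an incorrect OR. Their simulations use a normal linear dose model whose R² is below 0.05.

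In this paper we ask how large that R² can be. Each added coefficient is fitted on the units in one stratum and then applied to every unit, so the estimator extrapolates. Robins et al. (2007) identified this danger in the binary case. We show that it produces two sharp thresholds. If the inverse link grows like $|t|^k$, redundant conditioning holds below $\rho_1(k)$ and bias correction holds below $\rho_2(k)$, where

$$
\rho_1(k)=\begin{cases}\dfrac{2}{1+\sqrt{1+4k}},&k\le2,\\[2mm]\dfrac{k+2}{3k+2},&k\ge2,\end{cases}
\qquad\qquad \rho_2(k)=\frac1{1+k}.
$$

| Inverse link | $k$ | $\rho_1$ (both models correct) | $\rho_2$ (only the GPS correct) |
|---|---|---|---|
| Logistic | 0 | 1 | 1 |
| Identity | 1 | $(\sqrt5-1)/2$ | 1/2 |
| Quadratic growth | 2 | 1/2 | 1/3 |
| Exponential | ∞ | 1/3 | 0 |

Above the thresholds we find the exact exponents of divergence.

Section two defines the estimator and the assumptions. Section three proves the results and compares them with earlier work. Section four applies them to the design of GMS, and section five concludes.

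## 2 Potential outcomes and augmented regression under a normal dose model

Write $m(d,x)=\mathbb E[Y\mid D=d,X=x]$. Under the usual consistency and conditional independence assumptions, the average potential outcome (APO) is $\mu(d)=\mathbb E\,m(d,X)$. The estimator is built as follows.

(i) Fix disjoint bounded intervals $\mathcal D_1,\dots,\mathcal D_Q$ of positive length, with union $\mathcal C$ and indicators $I_q$.

(ii) Fix $\delta\ge0$ and put $w(d,x)=2\delta/\Pr(|D-d|\le\delta\mid X=x)$. For $\delta=0$ this means $1/f_{D|X}(d|x)$. Estimate it by $\widehat w$, using a normal linear model fitted by least squares.

(iii) Let $b(d,x)$ be the OR regressors and $g$ the inverse link. Put $b_i=b(D_i,X_i)$, $\widehat w_{qi}=I_q(D_i)\widehat w(D_i,X_i)$ and $\widehat z_i=(b_i,\widehat w_{1i},\dots,\widehat w_{Qi})$. Estimate $\xi=(\beta,\varphi)$ jointly from the canonical score equations

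$$
\sum_i\widehat z_i\{Y_i-g(\widehat z_i^{\top}\xi)\}=0. \tag{1}
$$

(iv) Estimate the mean APO $\mu_q=\int\mu\,\mathrm d\nu_q$ by

$$
\widehat\mu_q=\int\frac1n\sum_i g\{b(d,X_i)^\top\widehat\beta+\widehat\varphi_q\widehat w(d,X_i)\}\,\nu_q(\mathrm dd).
$$

Here $\nu_q$ is either a fixed probability measure on $\mathcal D_q$ or the empirical distribution of the doses in it. We write $w_q$ and $z$ for the added covariates and the full regressor vector formed with the true $w$.

Call a random variable *moderate* if all its moments are finite. We assume the following throughout.

**A1 (Dose).** $D=\alpha^\top X+\sigma U$, with $\sigma>0$ and $U\sim\mathcal N(0,1)$ independent of $X$. The vector $X$ is moderate, contains a constant and has a nonsingular second moment matrix. The index $M=\alpha^\top X$ is normal and nondegenerate.

**A2 (Link).** The function $g$ is twice continuously differentiable, with $g'>0$ and $|g''|\le Cg'$. The limits $k_\pm=\lim_{t\to\pm\infty}\log(1+|g(t)|)/\log|t|$ exist in $[0,\infty]$. We put $k=\max(k_+,k_-)$.

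**A3 (Outcome).** Let $\bar b=1+|b(D,X)|+\sup_{d\in\mathcal C}|b(d,X)|$. For every $K$, the variables

$$
\bar b,\qquad \sup_{|t|\le K\bar b}\Big\{|g(t)|+g'(t)+\frac1{g'(t)}\Big\},\qquad Y,\qquad \sup_{d\in\mathcal C}|m(d,X)|,\qquad \frac1{\mathrm{Var}(Y\mid D,X)}
$$

are moderate. Also $m(D,X)\in g(\mathbb R)$, and no nonzero linear combination of the components of $z$ vanishes almost surely.

The derivative condition in A2, familiar from Bach (2010), gives

$$
e^{-C|t|}\le g'(\eta+t)/g'(\eta)\le e^{C|t|}. \tag{2}
$$

The identity, logit and log links have $(k_-,k_+)=(1,1)$, $(0,0)$ and $(0,\infty)$ respectively. Powers of $\log(1+e^t)$ give every finite positive $k$. Assumption A3 allows polynomial regressors under the identity link. It also allows logistic and Poisson regressions that are linear in the dose and in normal covariates.

Define

$$
\rho=\frac{\mathrm{Var}(M)}{\mathrm{Var}(D)},\qquad \lambda=\frac{\rho}{1-\rho},\qquad s=\max(\tfrac12,\rho).
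$$

Thus $\rho$ is the population R². We will use the identities $1/\rho=1+1/\lambda$ and $\lambda-\rho=\rho\lambda$. Rescaling an added covariate does not change the estimator, so we standardize the dose to have $\mathbb ED=0$ and $\sigma=1$. Then $M\sim\mathcal N(0,\lambda)$.

We write $R_n\lesssim n^a$ if $\Pr(|R_n|\le n^{a+\epsilon})\to1$ for every $\epsilon>0$, and $R_n\gtrsim n^a$ if $\Pr(|R_n|\ge n^{a-\epsilon})\to1$ for every $\epsilon>0$. If both hold we write $R_n\approx n^a$. The relation $R_n\approx n^\infty$ means that $R_n\gtrsim n^a$ for every $a$. A relation holds *on an event* if each exceptional set, intersected with that event, has vanishing probability. The maximum of $n$ copies of a moderate variable is $\lesssim1$.

## 3 Limits of double robustness for continuous treatments

The argument has two steps. We first find the size of the correction produced by a given coefficient. We then find the size of the fitted coefficient.

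### 3.1 The fitted correction and the applied correction

Put $V=\exp(M^2/2)$.

**Lemma 1** (Sizes of the inverse scores).

(a) *Uniformly over $i\le n$ and $d\in\mathcal C$, we have $\widehat w(d,X_i)/w(d,X_i)\to1$ in probability and $w(d,X_i)=V_i\,n^{o_P(1)}$.*

(b) *As $t\to\infty$, $\Pr(V>t)=t^{-1/\lambda+o(1)}$. Both $\Pr(V>t,D\in\mathcal D_q)$ and $\Pr(w_q>t)$ equal $t^{-1/\rho+o(1)}$. In particular $\mathbb Ew_q^p<\infty$ for $0<p<1/\rho$.*

(c) *Take $a=\lambda$ for the whole sample and $a=\rho$ for the units in one stratum. Within that group, $\max V_i\approx n^a$, and $\#\{i:V_i\ge n^u\}\approx n^{1-u/a}$ for $0\le u<a$.*

**Proof.** For bounded $d$, $\log f_{D|X}(d|X)=-M^2/2+O(1+|M|)$. Averaging the density over an interval shows that $\log w(d,X)$ and $-\log\Pr(D\in\mathcal D_q\mid X)$ both equal $\log V+O(1+|M|)$. Also $\max_i|M_i|=O_P(\sqrt{\log n})$. For bounded $d$, the log ratio of the fitted to the true density is uniformly $O_P(n^{-1/2})(1+|X_i|)^2$. This proves (a).

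Integrating against the $\mathcal N(0,\lambda)$ density gives (b), since $1+1/\lambda=1/\rho$. The counts in (c) are binomial, so (c) follows from (b), Chebyshev's inequality and a union bound. ∎

Let $\Delta(\eta,t)=g(\eta+t)-g(\eta)$. Define the fitted and applied corrections by

$$
A_q^{\rm fit}(\varphi)=\frac1n\sum_i\widehat w_{qi}\,\Delta(b_i^\top\widehat\beta,\varphi\widehat w_{qi}),
$$

$$
A_q^{\rm app}(\varphi)=\int\frac1n\sum_i\Delta\{b(d,X_i)^\top\widehat\beta,\varphi\widehat w(d,X_i)\}\,\nu_q(\mathrm dd).
$$

Both increase in $\varphi$ and vanish at zero. The equation for $\varphi_q$ in (1) and the definition of the estimator become

$$
A_q^{\rm fit}(\widehat\varphi_q)=\frac1n\sum_i\widehat w_{qi}\{Y_i-g(b_i^\top\widehat\beta)\}, \tag{3}
$$

$$
\widehat\mu_q=\int\frac1n\sum_i g\{b(d,X_i)^\top\widehat\beta\}\,\nu_q(\mathrm dd)+A_q^{\rm app}(\widehat\varphi_q). \tag{4}
$$

The exponents of the two corrections are maxima of the same function over different ranges.

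**Lemma 2** (Sizes of the corrections). *Suppose $\widehat\beta=O_P(1)$. Fix a sign and $\theta\ge0$. Let $\psi(x)=x$ for $x\le0$ and $\psi(x)=k_\pm x$ for $x>0$, and put*

$$
F(\theta,a)=\max_{0\le u\le a}\{\psi(u-\theta)-u/\lambda\}.
$$

*Then*

$$
A_q^{\rm fit}(\pm n^{-\theta})\approx n^{F(\theta,\rho)},\qquad A_q^{\rm app}(\pm n^{-\theta})\approx n^{F(\theta,\lambda)}.
$$

*When $k_\pm=\infty$, we exclude $\theta=\rho$ from the first relation and $\theta=\lambda$ from the second.*

**Proof.** By symmetry take the positive sign, and first suppose $k_+<\infty$. Fix $K$. We claim that, uniformly over $i\le n$, $|\eta|\le K\bar b_i$ and bounded $x$,

$$
\Delta(\eta,n^x)=n^{\psi(x)+o_P(1)}. \tag{5}
$$

For $x\le0$ this follows from (2) and A3. For $x>0$ the upper bound follows from A2, because $\eta$ and $g(\eta)$ are uniformly $\lesssim1$. For the lower bound fix $\epsilon>0$. If $x\le\epsilon$ or $k_+=0$, use $\Delta(\eta,n^x)\ge\Delta(\eta,1)\gtrsim1$. Otherwise use $\Delta(\eta,n^x)\ge g(n^x/2)-|g(\eta)|$ and A2. Letting $\epsilon\downarrow0$ proves (5).

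By Lemma 1(a), a unit with $V_i=n^u$ contributes $n^{\psi(u-\theta)-1+o_P(1)}$ to $A_q^{\rm app}$. There are $\approx n^{1-u/\lambda}$ units at or above this level, for $u<\lambda$. If the unit is in stratum $q$, it contributes $n^{u+\psi(u-\theta)-1+o_P(1)}$ to $A_q^{\rm fit}$. The stratum has $\approx n^{1-u-u/\lambda}$ units at or above this level, for $u<\rho$.

All contributions are positive. A single level near the maximizer therefore gives each lower bound. Cutting the range of $u$ into finitely many short intervals gives each upper bound.

Now let $k_+=\infty$. If $\theta>a$, only the case $x\le0$ of (5) is needed. If $\theta<a$, the lower bound holds with $k_+$ replaced by any finite number. ∎

Taking the identity link and $\theta=0$ gives two facts about the weights alone:

$$
S_q:=\sum_i\widehat w_{qi}^2\approx n^{2s},\qquad 
\overline W_q:=\frac1n\sum_i\int\widehat w(d,X_i)\,\nu_q(\mathrm dd)\approx n^{(\lambda-1)_+}. \tag{6}
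$$

Write $e_i=Y_i-m(D_i,X_i)$, and call $(D_i,X_i)_{i\le n}$ the design.

**Lemma 3** (The noise does not cancel). *Let $a_1,\dots,a_n$ be functions of the design, with $a_i=V_i\,n^{o_P(1)}$ uniformly over the units of some stratum. Then $\sum_i a_ie_i\gtrsim n^\rho$.*

**Proof.** Fix a small $\epsilon>0$. Let $J$ contain the units of that stratum with $n^{\rho-\epsilon}\le V_i<n^{\rho-3\epsilon/4}$, so that $|J|\approx n^{\epsilon/\rho}$. Given the design, $\sum_Ja_ie_i$ has standard deviation $\gtrsim n^{\rho-\epsilon+\epsilon/(2\rho)}$. By A3, its third-moment Lyapunov ratio is $\lesssim n^{\epsilon/4-\epsilon/(2\rho)}$, which tends to zero. By the Berry–Esseen theorem, its conditional probability of lying in an interval of length $2n^{\rho-\epsilon}$ tends to zero, uniformly over such intervals. Conditioning also on the errors outside $J$ finishes the proof. ∎

### 3.2 Thresholds for mean APO estimation

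Let $G(t)=\int_0^t\{g(u)-g(0)\}\,\mathrm du\ge0$. The solutions of (1) are the minimizers of

$$
\Lambda_n(\xi)=\frac1n\sum_i\big[G(\widehat z_i^\top\xi)-\{Y_i-g(0)\}\widehat z_i^\top\xi\big].
$$

This function is strictly convex with probability tending to one. The next two proofs also show that its minimizer exists with probability tending to one.

**Theorem 1** (The cost of redundant conditioning). *Suppose $m(d,x)=g\{b(d,x)^\top\beta_0\}$. If $k=\infty$, suppose $\rho\ne1/3$. With the convention $\infty\cdot0=0$, put*

$$
\kappa_\pm=\max\{s,\;k_\pm(\lambda-s)_+\}-1 .
$$

(a) *On the event $\pm\widehat\varphi_q\ge0$, we have $\widehat\mu_q-\mu_q\lesssim n^{\kappa_\pm}$. If $\rho\ne1/2$ and $\kappa_\pm>-1/2$, then $\widehat\mu_q-\mu_q\approx n^{\kappa_\pm}$ on that event.*

(b) *If $\rho<1/2$, each sign of $\widehat\varphi_q$ has limiting probability $1/2$. If $\rho>1/2$ and the conditional kurtosis of $Y$ is bounded, the probability of each sign has a positive lower limit.*

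*Hence the estimator is consistent for $\rho<\rho_1(k)$. For $\rho>\rho_1(k)$ with $\rho\neq1/2$, it diverges on the event that $\widehat\varphi_q$ has a sign for which $k_\pm=k$. In particular, for the identity link and $\rho>1/2$,*

$$
\widehat\mu_q-\mu_q\approx n^{(\rho^2+\rho-1)/(1-\rho)} .
$$

**Proof.** *Upper bound on the coefficients.* Put $\xi_0=(\beta_0,0)$, $\eta_i=b_i^\top\beta_0$ and $T_q=\sum_i\widehat w_{qi}e_i$. Chebyshev's inequality given the design, together with (6), shows that $T_q\lesssim n^s$ and $\sum_ib_ie_i\lesssim n^{1/2}$.

For a small $\epsilon>0$, consider the box of increments $h$ with $|h_\beta|\le n^{-1/2+\epsilon}$ and $|h_q|\le n^{-s+\epsilon}$ for every $q$. With $t_i=\widehat z_i^\top h$, (2) gives a constant $c_0>0$ such that

$$
n\{\Lambda_n(\xi_0+h)-\Lambda_n(\xi_0)\}\ge c_0\sum_ig'(\eta_i)\min(t_i^2,1)-\sum_ie_it_i .
$$

The second sum is $\lesssim n^\epsilon$ uniformly on the box.

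Choose $K$ so that $\mathbb E[zz^\top 1(|z|\le K)]$ is nonsingular. Units with $|z_i|\le K$ contribute at least a constant times $n|h|^2$ to the first sum. This is $\gtrsim n^{2\epsilon}$ on the $\beta$ boundary of the box, and on the whole boundary if $s=1/2$.

Suppose instead that $s=\rho>1/2$ and $|h_q|=n^{-\rho+\epsilon}$. Choose $\epsilon'\in(\rho\epsilon,\epsilon)$. Stratum $q$ has $\approx n^{\epsilon'/\rho}$ units with $V_i\ge n^{\rho-\epsilon'}$, and all of them have $|t_i|\ge1$ with probability tending to one. Since $\epsilon'/\rho>\epsilon$, the first sum again dominates.

By convexity the minimizer lies inside the box. Thus

$$
\widehat\beta-\beta_0\lesssim n^{-1/2},\qquad \widehat\varphi_q\lesssim n^{-s}. \tag{7}
$$

*Lower bound and sign when $\rho<1/2$.* By (7) and Lemma 1, $\max_i|\widehat z_i^\top(\widehat\xi-\xi_0)|\lesssim n^{\rho-1/2}$. By (2), equation (1) therefore reads

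$$
\sum_i\widehat z_ie_i=\Big[\sum_ig'(\eta_i)\{1+o_P(1)\}\widehat z_i\widehat z_i^\top\Big](\widehat\xi-\xi_0),
$$

with the $o_P(1)$ uniform in $i$. Here $z$ has a finite moment of order greater than two. Replacing $\widehat z_i$ by $z_i$ changes the left side by $o_P(\sqrt n)$, as its conditional variance shows. The law of large numbers and the central limit theorem give a centred nonsingular normal limit for $\sqrt n(\widehat\xi-\xi_0)$. So $\widehat\varphi_q\approx n^{-1/2}$, and each sign has limiting probability $1/2$.

*Lower bound and sign when $\rho>1/2$.* Since $\sum_i\widehat w_{qi}=O_P(n)$, equations (3) and (7) give

$$
nA_q^{\rm fit}(\widehat\varphi_q)=T_q+R_q,\qquad R_q\lesssim n^{1/2}. \tag{8}
$$

By Lemma 3, $T_q\approx n^\rho$. On the other hand, $F(\rho+\epsilon,\rho)=\rho-1-\epsilon$ for either sign. Lemma 2 and monotonicity force $|\widehat\varphi_q|>n^{-\rho-\epsilon}$ with probability tending to one. So $\widehat\varphi_q\approx n^{-\rho}$, and its sign agrees with that of $T_q$ with probability tending to one.

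Suppose the conditional kurtosis of $Y$ is at most $K\ge3$. Then so is that of $T_q$. A centred variable $T$ with unit variance and $\mathbb ET^4\le K$ has $\mathbb ET_+=\mathbb E|T|/2\ge1/(2\sqrt K)$ by Hölder's inequality. Cauchy–Schwarz then gives $\Pr(T>0)\ge1/(4K)$, and likewise for $-T$. This proves (b).

*The estimator.* By (7) and A3, replacing $\widehat\beta$ by $\beta_0$ changes the first term of (4) by $\lesssim n^{-1/2}$. After this replacement, the term differs from $\mu_q$ by $O_P(n^{-1/2})$. For fixed $\nu_q$ this is Chebyshev's inequality. For empirical $\nu_q$, apply the variance bound to $\sum_{i\ne j}\{m(D_j,X_i)-\mu(D_j)\}$ given $D_j\in\mathcal D_q$. The terms with $i=j$ contribute $O_P(1/n)$.

By Lemma 2, monotonicity and continuity in $\theta$, the second term of (4) is $\lesssim n^{F(s,\lambda)}$ on each sign event. It is $\approx n^{F(s,\lambda)}$ there if $\rho\ne1/2$. If $\lambda\le s$, then $F(s,\lambda)=-1/2$. Otherwise the maximum occurs at $u=0$, $s$ or $\lambda$, so

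$$
F(s,\lambda)=\max\{-s,\;-s/\lambda,\;k_\pm(\lambda-s)-1\}.
$$

Since $\max(-s,-s/\lambda)=s-1$, we have $F(s,\lambda)=\kappa_\pm$ in both cases. This proves (a).

Finally, $\lambda-s$ increases with $\rho$. It equals $\rho/(1-\rho)-1/2$ for $\rho\le1/2$ and $\rho^2/(1-\rho)$ for $\rho\ge1/2$. Solving $k(\lambda-s)=1$ gives $\rho_1(k)$. ∎

Thus, in a correct Poisson log-linear model with $1/3<\rho<1/2$, the estimator has error $\lesssim n^{-1/2}$ in asymptotically half of all samples. In the other half it exceeds every power of $n$.

We now allow the OR to be wrong. Call a sign *blocked* if $(1+k_\pm)\rho>1$ and *open* if $(1+k_\pm)\rho<1$. Let $\Xi$ be the closed convex cone of vectors $\xi$ in which every nonzero $\varphi_q$ has an open sign. Define

$$
\Lambda(\xi)=\mathbb E\,G(z^\top\xi)-\mathbb E[\{Y-g(0)\}z]^\top\xi\in(-\infty,\infty].
$$

**Theorem 2** (The range of bias correction). *Suppose $(1+k_\pm)\rho\ne1$ for both signs. Then $\Lambda$ is finite exactly on $\Xi$ and has a unique minimizer $\xi^*$, and $\widehat\xi\to\xi^*$ in probability. Put $B_q=\mathbb E[w_q\{Y-g(z^\top\xi^*)\}]$.*

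(a) *If both signs are open, or if $\varphi_q^*\ne0$, then $B_q=0$. If in addition $\delta=0$ and $\nu_q$ is uniform, then $\widehat\mu_q\to\mu_q$ in probability.*

(b) *If $B_q\ne0$, then $\varphi_q^*=0$ and the sign $\pm$ of $B_q$ is blocked. For any $\delta$ and $\nu_q$, $\widehat\mu_q\to\pm\infty$ in probability, and*

$$
\widehat\mu_q\approx n^{\rho(k_\pm\lambda-1)} .
$$

**Proof.** *The population problem.* Choose $p\in(1,1/\rho)$ with $p-1>k_\pm$ for each open sign. By A2 and A3, on any bounded subset of $\Xi$,

$$
|z|\,|g(z^\top\xi)|\le H\Big(1+\sum_qw_q\Big)^p \tag{9}
$$

for some moderate $H$. The right side is integrable by Lemma 1(b) and Hölder's inequality. So $\Lambda$ is finite, continuous and strictly convex on $\Xi$. Its derivatives along $\Xi$ are given by the vector $-\mathbb E[z\{Y-g(z^\top\xi)\}]$.

Suppose $\varphi_q\neq0$ has a blocked sign. Choose a finite $k'<k_\pm$ with $(1+k')\rho>1$. The event $\{w_q>t,\ |b^\top\beta|\le|\varphi_q|t/2\}$ has probability $t^{-1/\rho+o(1)}$, since $b$ is moderate. On it, $G(z^\top\xi)\ge t^{1+k'}$ for large $t$. Hence $\Lambda(\xi)=\infty$.

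For nonzero $\xi\in\Xi$, the derivative of $r\mapsto\Lambda(r\xi)$ is $\mathbb E[z^\top\xi\{g(rz^\top\xi)-m(D,X)\}]$. It has a positive limit as $r\to\infty$, by monotone convergence and because $m(D,X)$ lies in the open interval $g(\mathbb R)$. The closed convex set $\{\Lambda\le\Lambda(0)\}$ therefore contains no ray from the origin, and so is compact. Thus $\xi^*$ exists and is unique.

*Convergence of $\widehat\xi$.* Fix a sphere centred at $\xi^*$. Define $\Lambda^K$ and $\Lambda_n^K$ by multiplying the $G$ terms by $1(|z|\le K)$. The functions $\Lambda^K$ are continuous and increase to $\Lambda$, which exceeds $\Lambda(\xi^*)$ on the sphere. By compactness, for some $K$ the minimum of $\Lambda^K$ on the sphere exceeds $\Lambda(\xi^*)$.

Now $\Lambda_n\ge\Lambda_n^K$, and $\Lambda_n^K\to\Lambda^K$ in probability uniformly on the sphere. Also $\Lambda_n(\xi^*)\to\Lambda(\xi^*)$ in probability, by Lemma 1(a) and (9). By convexity, $\widehat\xi$ lies inside the sphere with probability tending to one.

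*Part (a).* The coordinate $\varphi_q^*$ can move in both directions within $\Xi$, so $B_q=0$. For $\delta=0$ and uniform $\nu_q$, any function $h$ for which either side is defined satisfies

$$
\mathbb E[w_q\,h(D,X)]=|\mathcal D_q|\int\mathbb E\,h(d,X)\,\nu_q(\mathrm dd). \tag{10}
$$

Thus $B_q=0$ says that

$$
\mu_q=\int\mathbb E\,g\{b(d,X)^\top\beta^*+\varphi_q^*w(d,X)\}\,\nu_q(\mathrm dd).
$$

By (9), (10) and dominated convergence, the mean oscillation of this integrand over a ball about $(\beta^*,\varphi_q^*)$ vanishes with the radius. By Lemma 1(a), with probability tending to one, $(\widehat\beta,\widehat\varphi_q\widehat w/w)$ lies in any such ball simultaneously for all $i$ and $d$. The law of large numbers now gives $\widehat\mu_q\to\mu_q$.

*Part (b).* If $B_q\ne0$, then $\varphi_q^*=0$ by (a). The sign of $B_q$ is blocked, since otherwise moving $\varphi_q$ in that direction would decrease $\Lambda$. In particular $k_\pm\lambda>1$. By (3), $A_q^{\rm fit}(\widehat\varphi_q)\to B_q$ in probability, so $\widehat\varphi_q$ has the sign of $B_q$ with probability tending to one.

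For $0<\theta<\rho$,

$$
F(\theta,\rho)=\max\{-\theta,\;-\theta/\lambda,\;k_\pm(\rho-\theta)-(1-\rho)\},
$$

and $F(\theta,\rho)<0$ for $\theta>\rho$. Hence $F(\cdot,\rho)$ passes from positive to negative at

$$
\theta^*=\rho-(1-\rho)/k_\pm\in(0,\rho].
$$

Lemma 2 and monotonicity give $\widehat\varphi_q\approx n^{-\theta^*}$. The applied correction then has exponent

$$
F(\theta^*,\lambda)=k_\pm(\lambda-\theta^*)-1=\rho(k_\pm\lambda-1)>0 .
$$

The first term of (4) is $O_P(1)$, which completes the proof. ∎

The conditions on $\delta$ and $\nu_q$ in (a) make the balancing identity (10) exact. Under them, every misspecification allowed by A3 is corrected when $\rho<\rho_2(k)$.

To see when (b) applies, let $\beta^\circ$ minimize $\Lambda(\beta,0)$ and put $B_q^\circ=\mathbb E[w_q\{Y-g(b^\top\beta^\circ)\}]$. Under (10), $B_q^\circ/|\mathcal D_q|$ is the amount by which the unaugmented OR underestimates $\mu_q$. Suppose every $B_q^\circ$ is nonzero with a blocked sign. Then $(\beta^\circ,0)$ satisfies the first-order conditions on $\Xi$, so it equals $\xi^*$ and every stratum estimate diverges.

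An arbitrarily small misspecification is enough. Add to a correct mean a small multiple of $z^\top v\,1(|z|\le K)$. For large $K$, A3 lets us choose $v$ so that this function is orthogonal to $b$ and has any prescribed inner products with the $w_q$. The threshold $\rho_2(k)$ is therefore sharp.

For the log link, the negative sign is always open and the positive sign is always blocked. Take one stratum, $\delta=0$ and uniform $\nu_1$. At every $\rho>0$, an OR that overestimates $\mu_1$ is corrected. An OR that underestimates it yields an estimate larger than every power of $n$.

### 3.3 The limit law and the choice of window

GMS leave open the choice of $\delta$ and of the strata. Neither affects the exponents above, but both enter the exact rate. For a stratum with endpoints $d_0<d_1$, let $c=\max(|d_0|,|d_1|)$. This is the greatest distance from the mean dose to a point of the stratum. Put $\ell=\sqrt{2\log n}$.

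**Theorem 3** (Limit law and the critical case). *Take the identity link and a correct OR, with normal errors independent of $(D,X)$. Let $\delta>0$ and $\rho>1/2$, and let $\nu_q$ be uniform or empirical. Define*

$$
r_n=n^{\rho\lambda-1}\,\ell^{\,2\rho-1-\lambda}\exp\Big(\ell\big[\sqrt\lambda\,(c-\delta)-\sqrt\rho\,\{(1-\rho)c-\delta\}\big]\Big).
$$

*Then, for a constant $C_q>0$,*

$$
\frac{\widehat\mu_q-\mu_q}{r_n}\ \xrightarrow{d}\ C_q\,\frac{N\,\zeta_{1/\lambda}}{\sqrt{\zeta'_{1/(2\rho)}}}.
$$

*The three variables are independent. Here $N$ is standard normal, and $\zeta_a$, $\zeta'_a$ denote positive stable variables with Laplace transform $e^{-x^a}$.*

*At $\rho=(\sqrt5-1)/2$, the estimator is consistent if $\delta\ge2c$ and diverges if $\delta<2c$.*

**Proof.** By (4), (7) and (8),

$$
\widehat\mu_q-\mu_q=\frac{\overline W_q(T_q+R_q)}{S_q}+R_q',\qquad R_q'\lesssim n^{-1/2}. \tag{11}
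$$

The variable $T_q/\sqrt{S_q}$ is exactly centred normal and is independent of the design. By (6), $R_q/\sqrt{S_q}\to0$. Also $R'_q/r_n\to0$, since $\rho\lambda>1/2$. It remains to find the joint limit of $\overline W_q$ and $S_q$.

*Reduction to independent summands.* By Lemma 1(a), we may replace $\widehat w$ by $w$ at a relative cost of $o_P(1)$. Write $w(d,X)=\omega(d-M)$. The function $\omega$ is even and increases in $|u|$, and Mills' ratio gives

$$
\omega(u)\sim C|u|\exp\{(|u|-\delta)^2/2\}.
$$

Here and below $C$ is a positive constant that may change.

An empirical $\nu_q$ is within Kolmogorov distance $O_P(n^{-1/2})$ of its population version. By Lemma 1(a), the total variation of $d\mapsto\omega(d-M_i)$ on $\mathcal D_q$, divided by its minimum, is $\lesssim1$ uniformly in $i$. Integration by parts lets us use the population version, again at a relative cost of $o_P(1)$. So we may assume that $\nu_q$ has a fixed continuous positive density on $[d_0,d_1]$. Put $W=\int\omega(d-M)\,\nu_q(\mathrm dd)$.

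*Tails.* Let $y=\sqrt{2\log t}$. As $M\to-\infty$, the endpoint $d_1$ dominates the integral, and $W\sim C\exp\{(|M|+d_1-\delta)^2/2\}$. As $M\to\infty$, the same holds with $-d_0$ in place of $d_1$. Inverting and using the normal tail gives

$$
\Pr(W>t)\sim C\,y^{-1}t^{-1/\lambda}\exp\{(c-\delta)y/\lambda\}.
$$

Given $D=d$, we have $U\sim\mathcal N((1-\rho)d,\rho)$. Hence

$$
\Pr(U>u,\ D\in\mathcal D_q)\sim Cu^{-2}\exp\big[-\{u-(1-\rho)d_1\}^2/(2\rho)\big],
$$

and the lower tail has $-d_0$ in place of $d_1$. The positive solution of $\omega(u)=t$ is $u=y+\delta-\{\log y+\text{const}+o(1)\}/y$. Therefore

$$
\Pr(w_q>t)\sim C\,y^{1/\rho-2}t^{-1/\rho}\exp\big[\{(1-\rho)c-\delta\}y/\rho\big].
$$

Both tails are regularly varying, of the form $Cy^jt^{-1/a}e^{vy/a}$. At $t=n^a\ell^{aj}e^{v\sqrt a\,\ell}$ we have $y=\sqrt a\,\ell+v+o(1)$, so $n$ times such a tail tends to a positive constant. The normalizations for $W$ and $w_q$ are thus

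$$
t_n=n^\lambda\ell^{-\lambda}e^{\sqrt\lambda(c-\delta)\ell},\qquad 
t_n'=n^\rho\ell^{1-2\rho}e^{\sqrt\rho\{(1-\rho)c-\delta\}\ell},
$$

and $r_n=t_n/(nt_n')$.

*Joint convergence.* For $x,x'>0$, let $P=1-e^{-xW/t_n}$ and $P'=1-e^{-x'(w_q/t_n')^2}$. The indices $1/\lambda$ and $1/(2\rho)$ are below one. The limit theorem for nonnegative variables with regularly varying tails (Feller, 1971, Section XIII.6) gives

$$
n\mathbb EP\to C_1x^{1/\lambda},\qquad n\mathbb EP'\to C_2(x')^{1/(2\rho)},
$$

with $C_1,C_2>0$. For every $\epsilon>0$,

$$
n\mathbb E[PP']\le x\epsilon\,n\mathbb EP'+n\Pr(W>\epsilon t_n,\ D\in\mathcal D_q).
$$

The last term is at most $n^{1-\lambda/\rho+o(1)}$ by Lemma 1, and this tends to zero. So $n\mathbb E[PP']\to0$. The joint Laplace transform of the two normalized sums, $\{\mathbb E(1-P)(1-P')\}^n$, therefore tends to $\exp\{-C_1x^{1/\lambda}-C_2(x')^{1/(2\rho)}\}$. With (11), this proves the limit law.

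*The critical case.* If $\rho^2+\rho=1$, then $\lambda=1+\rho=1/\rho$ and $\sqrt\lambda=(1+\rho)\sqrt\rho$. Substitution gives

$$
r_n=\ell^{\,\rho-2}\exp\{\rho^{3/2}(2c-\delta)\ell\}.
$$

This tends to zero if $\delta\ge2c$ and to infinity otherwise. The limit variable is almost surely finite and nonzero, so the last assertion follows. ∎

Since $2c$ is at least the width of the stratum, any $\delta$ smaller than that width gives divergence at the threshold.

### 3.4 Consequences for the polynomial dose-response estimate

In their final step, GMS slide the partition and pool the stratum estimates. They regress these by least squares on a constant and the moments $\int d^j\,\nu_q(\mathrm dd)$, which gives a polynomial $\widehat\mu(d)$. This smoothing does not remove the divergence.

**Theorem 4** (Divergence of the fitted curve). *Pool a fixed number of partitions, each satisfying the assumptions, with $Q^*$ strata in all. Let $\|\widehat\mu\|$ be the supremum of $|\widehat\mu(d)|$ over these strata.*

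(a) *For the identity link, a correct OR and $\rho>(\sqrt5-1)/2$, we have $\|\widehat\mu\|\gtrsim n^{\rho\lambda-1}$.*

(b) *For the log link, $\|\widehat\mu\|\ge\max_q\widehat\mu_q/Q^*$.*

**Proof.** The normal equation for the intercept gives $\sum_q\int\widehat\mu\,\mathrm d\nu_q=\sum_q\widehat\mu_q$. Hence $Q^*\|\widehat\mu\|\ge|\sum_q\widehat\mu_q|$. Part (b) follows because every $\widehat\mu_q$ is positive.

Equation (11) uses only the identity link, a correct OR and $\rho>1/2$. Combined with (6), it gives

$$
\sum_q\widehat\mu_q=O_P(1)+n^{\lambda-1-2\rho}\Big(\sum_ia_ie_i+R\Big),\qquad 
a_i=\sum_q\widehat w_{qi}\,\frac{\overline W_q}{S_q\,n^{\lambda-1-2\rho}},
$$

where $R\lesssim n^{1/2}$. The terms of $a_i$ are nonnegative, so $a_i=V_i\,n^{o_P(1)}$ uniformly within any stratum. Lemma 3 shows that $\sum_q\widehat\mu_q\gtrsim n^{\lambda-1-\rho}=n^{\rho\lambda-1}$. ∎

### 3.5 Comparison with existing results

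The closest work is Robins et al. (2007, Section 4.1.1). They explain the poor performance of the augmented regression in the simulations of Kang and Schafer (2007), where both models were wrong. The inverse scores used for prediction were far larger than those used for fitting. Lemma 2 quantifies their mechanism, and Theorem 1 shows that it causes divergence with no misspecification at all.

Gruber and van der Laan (2010) recommend a logistic update in place of a linear one because it respects bounds on the outcome. Theorems 1 and 2 determine what each rate of growth of the link costs. Xu et al. (2026) and Yang et al. (2026) study doubly robust estimators under poor overlap, mainly by simulation. The infinite population objective in Theorem 2 is reminiscent of the failure of exponential tilting with unbounded moment functions (Schennach, 2007).

Limit theory under weak overlap has concentrated on inverse probability weighting and its additive augmentation (Khan and Tamer, 2010; Ma and Wang, 2020; Heiler and Kazak, 2021; Dorn, 2025). There the transition occurs when the weights lose their second moment, and it slows convergence without destroying consistency. The same is true here of the additive estimator. For $\delta=0$ and uniform $\nu_q$, it adds

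$$
\frac1{n|\mathcal D_q|}\sum_i\widehat w_{qi}\{Y_i-g(b_i^\top\widetilde\beta)\}
$$

to the OR estimate based on the unaugmented fit $\widetilde\beta$. By (10) and the law of large numbers, this is consistent for every $\rho<1$. The divergence above is thus caused by using the inverse score as a covariate.

The thresholds also apply to binary treatments. The proofs of Theorems 1 and 2 use the dose model only through Lemma 1 and (10). Take a known propensity score $\pi(X)$, the single stratum $\{1\}$ with counting measure, and $w=V=1/\pi(X)$. Suppose, as in Ma and Wang (2020), that $\Pr\{\pi(X)\le t\}$ is regularly varying at zero with index $\gamma_0-1>0$. Since $\Pr(V>t,D=1)=\mathbb E[V^{-1}1(V>t)]$, Lemma 1 holds with $\rho=1/\gamma_0$. So, under A3, the linear augmented regression has a second transition below the known one at $\gamma_0=2$. With a correct OR, it is consistent for $\gamma_0>(1+\sqrt5)/2$ and diverges for $\gamma_0<(1+\sqrt5)/2$.

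## 4 An example

GMS generate a normal dose with conditional mean $2+0.5X_1+0.25X_2+Z$ and conditional variance $\sigma_D^2$. The normal confounders $X_1$ and $X_2$ have variances 1 and 2 and correlation $-0.5$. The independent normal variable $Z$ has variance 4 and affects the outcome only through the dose. The outcome model is linear with normal errors. The figures below are calculated from the theorems.

Their GPS uses $X_1$ and $X_2$ only. Since $\mathrm{Var}(0.5X_1+0.25X_2)=0.198$, we have $\rho<0.048$ for any $\sigma_D^2$. This is far below both identity-link thresholds, in agreement with the good performance they report.

Suppose that an analyst also includes $Z$ in the GPS. The dose model remains correct, but now $\rho=4.198/(4.198+\sigma_D^2)$. The bias correction threshold is crossed when $\sigma_D^2<4.198$, and the redundant conditioning threshold when $\sigma_D^2<2.59$.

GMS do not state their value of $\sigma_D^2$, so take $\sigma_D^2=1$ for illustration. With both models correct, including $Z$ changes the error from $O_P(n^{-1/2})$ to about $n^{2.39}$. The $F$ test of $\varphi=0$ gives no warning, because it keeps its exact size conditionally on the design.

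## 5 Conclusions

Under a normal dose model, common support does not guarantee either robustness property of the augmented outcome regression. Each holds up to an explicit value of the dose model's R², determined by the growth of the inverse link. For the identity link these values are $1/2$ for bias correction and $(\sqrt5-1)/2$ for redundant conditioning. The R² can be estimated before any outcome is examined. A logit link, where the outcome permits it, or an additive correction avoids the divergence.

The results concern fixed bounded strata and untruncated scores. Apart from Theorem 3, rates are determined up to factors $n^{o(1)}$, and we have not settled the boundary cases excluded in Theorems 1 and 2. For the log link at small R², the gap $\lambda-\rho$ is small, so the divergence may appear only in very large samples.
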